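\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\ek}{\mathbf{e}_k}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\title[Max-plus finite elements of nearly optimal order]{A max-plus finite element method of nearly optimal order for deterministic optimal control without state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We approximate the value function of a finite horizon deterministic optimal control problem by max-plus combinations of quadratic finite elements. The dimension is arbitrary, the data are bounded and Lipschitz in the state, and there is no active state constraint. When the dynamics is also $C^{1,1}$ and the rewards are semiconvex in the state, we show that restricting the recursion of Akian, Gaubert and Lakhoua to a band gives a sup-norm error $O(\Delta t+\Delta x^2/\Delta t)$. Under the same assumptions, computing the coefficients by one sparse convex program, on a space-time grid of step $h$, gives a sup-norm error $O(h^2\log^6(1/h))$. The value function may have kinks, and the Hamiltonian may be nonsmooth and degenerate. For data that are only Lipschitz, the second method, applied to mollified data, has error $O(h\log^3(1/h))$. Up to the logarithms, the last two orders are the best possible for quadratic elements on this grid.
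\end{abstract}
\maketitle

\section{Introduction}
Given a horizon $T>0$ and an initial state $x\in\R^n$, the problem studied here is to
\begin{equation}\label{problem}
\text{maximize }\int_0^T\ell(x(s),u(s))\,ds+\phi(x(T)),\qquad
\dot x(s)=f(x(s),u(s)),\quad x(0)=x,
\end{equation}
among the measurable controls with values in a subset $U$ of a Euclidean space. Write $v^t(x)$ for the supremum when the horizon is $t$. This \emph{value function} is the viscosity solution of
\[
\partial_tv=H(x,D_xv),\quad v^0=\phi,\qquad H=\sup_{u\in U}H_u,\quad H_u(x,p)=\ell(x,u)+p\cdot f(x,u).
\]
The map $\phi\mapsto v^t$ commutes with suprema and with the addition of constants. Fleming and McEneaney~\cite{FM} turned this max-plus linearity, which goes back to Maslov, into a numerical method. They approximate $v^t$ by a supremum of given functions shifted by unknown coefficients.

Akian, Gaubert and Lakhoua~\cite{AGL04} determine the coefficients by a Petrov-Galerkin procedure, the \emph{max-plus finite element method}. For quadratic elements, Lipschitz test functions and a semiconvex value function, they stated a sup-norm estimate of order $\sqrt{\Delta t}+\Delta x/\Delta t$ in dimension one. They proved it in any dimension in~\cite{AGL05,AGL08}, where a better stiffness matrix also gives $\Delta t+\Delta x/\Delta t$. Estimates of Lakhoua~\cite{Lak}, as used in~\cite[Section~5]{AGLiu}, reduce the spatial term to $\Delta x^2/\Delta t$ if the value function is also semiconcave, which rules out kinks. In the opposite direction, Gaubert, McEneaney and Qu~\cite{GMQ} showed that an accuracy $\varepsilon$ requires in general a number of order $\varepsilon^{-n/2}$ of quadratic elements with a fixed Hessian. Thus $\Delta x^2$ is the best order that can be expected. For comparison, the classical order of monotone difference schemes with Lipschitz data is $1/2$~\cite{CL}. Recent estimates for monotone and semi-Lagrangian schemes concern $L^p$ norms~\cite{BC}, or are of first order and involve the oscillation of the controls~\cite{AM}.

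Two effects separate the max-plus estimates above from the order $\Delta x^2$. A kink lying between two test points creates an error of order $\Delta x$, and projection errors add up over the time steps. We keep the quadratic elements and remove both effects by changing the rule that computes the coefficients. Suppose that the data are bounded and Lipschitz in $x$, that $f$ is $C^{1,1}$ in $x$, and that $\ell$ and $\phi$ are semiconvex in $x$. These are the standard conditions ensuring that $v^t$ is semiconvex~\cite{CS}. Fix a large enough Hessian for the elements.

Our first method uses the test functions and the matrices of~\cite{AGL04}, and only discards terms from the recursion. Its error is $O(\Delta t+\Delta x^2/\Delta t)$ (Theorem~\ref{th-band}). The second method is implicit. It has one unknown per node of a space-time grid of step $h$, as the method of~\cite{AGL04} does when $\Delta t=\Delta x=h$. Our main result, Theorem~\ref{th-main}, is that it satisfies
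\[
\sup_{0\le t\le T}\|v_h^t-v^t\|_\infty=O\big(h^2\log^6(1/h)\big).
\]
Up to logarithms, it reaches an accuracy $\varepsilon$ with $O(\varepsilon^{-(n+9)/2})$ exact convex projections, each in $O(\log(1/\varepsilon))$ variables. This exponent exceeds that of~\cite{GMQ} by a constant independent of $n$. If the data are only bounded and Lipschitz, so that the semiconvexity assumptions of~\cite{AGL04} are dropped altogether, we obtain $O(h\log^3(1/h))$ by mollifying the data and letting the Hessian depend on $h$ (Corollary~\ref{cor-lip}). Active state constraints are not treated, and we report no numerical experiment.

The proofs work with the coefficients, which form a $C^{1,1}$ function of the center of the element even when $v^t$ has kinks. This regularity is the one behind the regularization of Lasry and Lions~\cite{LL}. The consistency of the first method is a discrete form of the min-max representation of Hamiltonians in~\cite{ES}. Optimizing over supersolutions is classical~\cite{Vinter}, and convergence rates in $L^1$ are known for polynomial approximations~\cite{KHJ}. We also borrow the averaging of supersolutions from~\cite{Krylov}, and the projection algorithm from~\cite{BD,GM}. The new steps are a convex formulation satisfied by the coefficients (Proposition~\ref{prop-least}) and a sup-norm estimate for a nonmonotone discretization of it (Lemma~\ref{lem-upper}). The latter uses an exponential test function, in the manner of elliptic regularity theory.

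\section{Preliminaries on semiconvexity and residuation}
\subsection{Assumptions and semiconvexity}
A function $g$ is \emph{$\kappa$-semiconvex} if $g+\frac\kappa2|\cdot|^2$ is convex. We use the following assumptions, for all $u\in U$.
\begin{itemize}
\item[(A1)] The maps $f$ and $\ell$ are continuous. The maps $f(\cdot,u)$, $\ell(\cdot,u)$ and $\phi$ are $\Z^n$-periodic, bounded by $M$, and $M$-Lipschitz.
\item[(A2)] For some $\kappa\ge1$, the map $f(\cdot,u)$ has a $\kappa$-Lipschitz derivative, and $\ell(\cdot,u)$ and $\phi$ are $\kappa$-semiconvex.
\end{itemize}
Periodicity is no restriction if the data are given on $\R^n$ and $v^t$ is wanted on a bounded set $X$. Indeed, the trajectories from $X$ stay within distance $MT$ of $X$. One may therefore multiply the data by a smooth nonnegative cutoff, extend them periodically, and rescale. This covers a state constraint set $X$ that is invariant under the dynamics, as in~\cite{GMQ}.

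Both assumptions are in force except in Corollary~\ref{cor-lip} and Example~\ref{ex-lip}. The letter $K$ denotes constants depending only on $n,T,M$, and on the slope $A$ of the test functions when these are used. They never depend on $\kappa$, on the steps, or on the parameter $c$ below. The same holds for the threshold implied by ``$h$ small''.

\begin{lem}\label{lem-flow}
Fix a control. If $g$ is $M$-Lipschitz and $\kappa$-semiconvex, then $x(0)\mapsto g(x(s))$ is $Me^{Ms}$-Lipschitz and $\kappa(1+Ms)e^{2Ms}$-semiconvex.
\end{lem}
\begin{proof}
This is standard~\cite{CS}. Let $x_0,x_\pm$ be the trajectories from $x,x\pm z$, and put $D=x_++x_--2x_0$. Gronwall's lemma gives $|x_\pm-x_0|\le e^{Ms}|z|$. Then $|\dot D|\le M|D|+\kappa e^{2Ms}|z|^2$, so $|D|\le\kappa se^{2Ms}|z|^2$. Finally, $g(x_+)+g(x_-)-2g(x_0)\ge-M|D|-\kappa e^{2Ms}|z|^2$.
\end{proof}

Hence there are $L\ge1$ and $0<c_*\le1$, depending only on $n,T,M$, with the following property. If
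\begin{equation}\label{c-small}
0<c\le c_*/\kappa,
\end{equation}
then the total reward of any fixed control over a horizon $t\le T$ is an $L$-Lipschitz and $\frac1{2c}$-semiconvex function of the initial state, and so is $v^t$. We assume~\eqref{c-small} throughout. We shall increase $L$ and decrease $c_*$ once, in Section~\ref{sec-convex}.

\subsection{Residuation by quadratic finite elements}
Let $d$ be $n$ or $n+1$, and let $1/h$ be a positive integer. The \emph{quadratic finite element} with center $y\in\R^d$ and Hessian $1/c$ is $w_y(x)=-|x-y|^2/(2c)$. For bounded periodic functions $\lambda$ and $g$, put
\[
W\lambda=\sup_{y\in\R^d}(\lambda(y)+w_y),\quad
W_h\lambda=\sup_{y\in h\Z^d}(\lambda(y)+w_y),\quad
\hat g(y)=\inf_{x\in\R^d}(g(x)-w_y(x)).
\]
The map $g\mapsto\hat g$ is the residual of the max-plus linear operator $W$: the function $\hat g$ is the largest $\lambda$ such that $W\lambda\le g$. All three maps are monotone and commute with the addition of constants.

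\begin{lem}\label{lem-res}
\textup{(i)} Let $g$ be periodic, $L$-Lipschitz and $\frac1{2c}$-semiconvex. Then $W\hat g=g$, $|D\hat g|\le L$, and $D\hat g$ is $\frac1c$-Lipschitz. The infimum defining $\hat g(y)$ is attained at $x_y=y-cD\hat g(y)$, and
\begin{equation}\label{growth}
g(x)-w_y(x)\ge\hat g(y)+\frac{|x-x_y|^2}{4c}\qquad(x\in\R^d).
\end{equation}
\textup{(ii)} If $\lambda$ is periodic and $D\lambda$ is $\frac Kc$-Lipschitz, then $0\le W\lambda-W_h\lambda\le Kh^2/c$.
\end{lem}
\begin{proof}
(i) The function $\hat g(y)=\inf_z(g(y-z)+|z|^2/(2c))$ is $L$-Lipschitz. The function $\hat g-|\cdot|^2/(2c)$ is an infimum of affine functions, so it is concave. On the other hand,
\[
\hat g(y)+\frac{|y|^2}{2c}=\inf_x\Big(g(x)+\frac{|x|^2}{4c}+\frac{|x-2y|^2}{4c}\Big)
\]
is convex. So $D\hat g$ is $\frac1c$-Lipschitz. Strong convexity of $g-w_y$ gives a unique minimizer $x_y$ and~\eqref{growth}, and differentiation gives $D\hat g(y)=(y-x_y)/c$. If $p$ is a subgradient of $g$ at $x$, then $x=x_{x+cp}$, so $W\hat g(x)=g(x)$.

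(ii) Use Taylor's formula for $y\mapsto\lambda(y)+w_y(x)$ between a maximum point and a nearest node.
\end{proof}

\section{Two max-plus finite element methods}
\subsection{Banded max-plus finite element method}
Let $d=n$, $h=\Delta x$, and $\delta=\Delta t=T/N$ with $N$ an integer. As in~\cite{AGL04}, the test functions are $z_x=-A|\cdot-x|$ for $x\in h\Z^n$, with $A\ge L$. Let $P$ be the projection on the ball $\{|q|\le A\}$, and put
\[
q_{xy}=P\Big(\frac{y-x}c\Big),\qquad\hat H(y,q)=H(y-cq,q).
\]
The function $z_x+w_y$ attains its maximum only at $y-cq_{xy}$, where $Dw_y=q_{xy}$. So the two matrices used in the error estimate of~\cite{AGL04} are
\[
(A_h)_{xy}=\max(z_x+w_y),\qquad(B_h)_{xy}=(A_h)_{xy}+\delta\hat H(y,q_{xy}).
\]
On $\R^n\times\{|q|\le A\}$, the function $\hat H$ is Lipschitz in each argument with constant $C=M(2+A)$. Put $R=C\delta+\sqrt n\,h$ and, with $x,y,y'$ in $h\Z^n$,
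\begin{equation}\label{band}
F(\lambda)(y)=\min_{|x-y|\le cA+\sqrt nh}\Big(-(A_h)_{xy}+\max_{|y'-y|\le R}\big((B_h)_{xy'}+\lambda(y')\big)\Big).
\end{equation}
The \emph{banded method} is $\lambda^0=\hat\phi$, $\lambda^{t+\delta}=F(\lambda^t)$, $v_h^t=W_h\lambda^t$. Without the restrictions on $x$ and $y'$, this is the zero-sum game of~\cite{AGL04}. The restriction on $y'$ forbids the maximizer to jump to a distant element. This prevents him from exploiting a kink located between two test points.

\subsection{A convex variational formulation}\label{sec-convex}
To treat time like the other variables, we embed~\eqref{problem} in a periodic discounted problem in dimension $d=n+1$. Fix smooth, nonnegative, $1$-periodic functions $\omega,a,b$ whose restrictions to $[0,1]$ satisfy the following conditions:
\begin{itemize}
\item[-] $\omega(0)=0$, and $\omega=1$ on $[\frac14,\frac34]$;
\item[-] $b$ vanishes outside $(\frac14,\frac12)$ and has integral $1$;
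\item[-] $a$ is positive exactly on $(\frac12,\frac34)$ and has integral $T$.
\end{itemize}
For $\xi=(s,x)$, put $\bar f(\xi,u)=(-\omega(s),a(s)f(x,u))$. Let $\bar M$ be a Lipschitz constant of $\bar f$ in $\xi$, depending only on $M$ and $T$. Put $\gamma=2\bar M+2$ and
\[
\bar\ell(\xi,u)=e^{-\gamma s}\big(a(s)\ell(x,u)+b(s)\phi(x)\big)\qquad(0\le s\le1),
\]
extended periodically in $s$. Let $V(\xi)$ be the supremum of $\int_0^\infty e^{-\gamma\tau}\bar\ell(\xi(\tau),u(\tau))\,d\tau$ over the trajectories of $\bar f$ starting from $\xi$. For $0\le s\le1$, the Hamiltonian of this problem is
\[
\bar H\big((s,x),(p_0,p)\big)=-\omega(s)p_0+e^{-\gamma s}\big(a(s)H(x,e^{\gamma s}p)+b(s)\phi(x)\big).
\]

If $s\in[\frac12,\frac34]$, the first coordinate decreases at unit speed to $\frac14$, and then stays in $[0,\frac14]$, where $\bar\ell=0$. During the descent the two exponential factors multiply to $e^{-\gamma s}$, and $x$ is frozen while $b\neq0$. A change of time therefore gives
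\begin{equation}\label{embed}
v^{t(s)}(x)=e^{\gamma s}V(s,x),\qquad t(s)=\int_{1/2}^sa,\qquad\tfrac12\le s\le\tfrac34,
\end{equation}
and $t(s)$ runs over $[0,T]$. The derivative of $\bar f(\cdot,u)$ is $K\kappa$-Lipschitz, and $\bar\ell(\cdot,u)$ is $K$-Lipschitz and $K\kappa$-semiconvex. Since $\gamma>2\bar M$, Lemma~\ref{lem-flow} allows us to adjust $L$ and $c_*$ so that $V$ is bounded by $L$, $L$-Lipschitz and $\frac1{2c}$-semiconvex.

The element $\lambda(y)+w_y$ has gradient $q$ at the point $y-cq$. It satisfies the Hamilton-Jacobi inequality $\gamma g\ge\bar H(\cdot,Dg)$ at this point if and only if $\gamma\lambda(y)\ge G(y,q)$, where
\[
G(y,q)=\bar H(y-cq,q)+\frac{\gamma c}2|q|^2 .
\]
On $\R^d\times\{|q|\le L+1\}$, the function $G$ is bounded by $K$ and $K$-Lipschitz. The term coming from the discount makes it convex in $q$.

\begin{lem}\label{lem-jensen}
If $c_*$ is small enough, every square integrable random pair $(Y,Q)$ with $|Q|\le L+1$ and mean $(y,q)$ satisfies
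\[
\EE\,G(Y,Q)\ge G(y,q)-\frac Kc\,\EE|Y-y|^2 .
\]
In particular, $G(y,\cdot)$ is convex on $\{|q|\le L+1\}$.
\end{lem}
\begin{proof}
We have $G=\sup_uG_u$, where $G_u(y,q)=\bar\ell(y-cq,u)+q\cdot\bar f(y-cq,u)+\frac{\gamma c}2|q|^2$. The function $\bar\ell(\cdot,u)+q\cdot\bar f(\cdot,u)$ is $2K_0\kappa$-semiconvex for some constant $K_0$. Hence, up to a linear function of $(z,p)$, the difference $G_u(y+z,q+p)-G_u(y,q)$ is at least
\[
-K_0\kappa|z-cp|^2-\bar M|p|\,|z-cp|+(\bar M+1)c|p|^2 .
\]
If $4K_0c_*\le1$, this is at least
\[
\frac c2|p|^2-\bar M|p||z|-\frac{|z|^2}{2c}\ge-\frac{\bar M^2+1}{2c}|z|^2 .
\]
Take $(z,p)=(Y-y,Q-q)$, then the expectation, then the supremum over $u$.
\end{proof}

Let $\cS$ be the set of periodic Lipschitz functions $g$ on $\R^d$ such that
\begin{equation}\label{defS}
\gamma g\ge G(\cdot,Dg)\ \text{ a.e.},\qquad|Dg|\le L\ \text{ a.e.},\qquad\partial_k^2g\le1/c\quad(1\le k\le d),
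\end{equation}
the last inequalities holding in the sense of distributions.

\begin{prop}\label{prop-least}
The set $\cS$ has a least element $\lambda$. Its gradient is $\frac Kc$-Lipschitz, $|\lambda|\le(d+1)L$, and $W\lambda=V$.
\end{prop}
\begin{proof}
We first show that $\hat V\in\cS$. Put $q=D\hat V(y)$ and $\xi=y-cq$. The function $V-w_y$ has a minimum at $\xi$, so dynamic programming with constant controls gives $\gamma V(\xi)\ge\bar H(\xi,q)$. Since $\hat V(y)=V(\xi)+\frac c2|q|^2$, this is the first condition of~\eqref{defS}. Lemma~\ref{lem-res} gives the other two.

The elements of $\cS$ are $L$-Lipschitz and uniformly bounded below. The set $\cS$ is stable under finite minima. It is also stable under uniform limits, because convex combinations of the gradients then converge almost everywhere and $G$ is convex in $q$. Using a countable dense set of points, we can write $\lambda=\inf\cS$ as the uniform limit of a decreasing sequence in $\cS$. So $\lambda\in\cS$.

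By Lemma~\ref{lem-jensen}, for every $z$ the function $\frac12(\lambda(\cdot+z)+\lambda(\cdot-z))+K|z|^2/c$ belongs to $\cS$, and hence lies above $\lambda$. Thus $\lambda$ is $\frac Kc$-semiconvex. The positive semidefinite matrix of measures $D^2\lambda+\frac KcI$ has diagonal entries at most $K/c$, so all its entries are bounded by $K/c$.

From $\lambda\le\hat V$ we get $W\lambda\le V$. Let $W\lambda$ be differentiable at $\xi$, and let $y$ attain the supremum defining $W\lambda(\xi)$. Then $DW\lambda(\xi)$ and $D\lambda(y)$ both equal $q=(y-\xi)/c$. By continuity,~\eqref{defS} holds for $\lambda$ at $y$, so
\[
\gamma W\lambda(\xi)=\gamma\lambda(y)-\tfrac{\gamma c}2|q|^2\ge\bar H(\xi,q).
\]
A mollification $g$ of the $L$-Lipschitz function $W\lambda$ at scale $\eta$ therefore satisfies $\gamma g\ge\bar\ell(\cdot,u)+Dg\cdot\bar f(\cdot,u)-K\eta$ everywhere, for all $u$. Integrating along trajectories and letting $\eta\to0$ gives $W\lambda\ge V$. Finally, $\max\lambda=\max V$, and the oscillation of $\lambda$ is at most $dL$.
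\end{proof}

\subsection{Ideal implicit method}
We discretize~\eqref{defS} on the $h^{-d}$ nodes of $h\Z^d/\Z^d$, with $d=n+1$. Put
\[
\Lambda=\log(1/h),\qquad r=\Lambda^{3/2}h,\qquad\eps=\Lambda^2r^2/c .
\]
We take $h$ small and $c\ge\Lambda^3h$, so that $\Lambda^5h^2\le\eps\le\Lambda^2h$. Let $m$ be the least integer such that $\varrho:=(m!)^2\Lambda^{-3m}\le h$. For small $h$, the integer $\lfloor\Lambda/2\rfloor$ satisfies this inequality. By minimality,
\begin{equation}\label{m}
1\le m\le\Lambda/2,\qquad\Lambda^{-3}h\le\varrho\le h .
\end{equation}

For a power series $g(\tau)=\sum_ig_i\tau^i$, write $\|g\|=\sum_{i\ge0}|g_i|$ and $[g]=\sum_{i\ge2}|g_i|$. The norm $\|\cdot\|$ is submultiplicative. Put $\tau_j=jh/r$, and let $\ek$ be the $k$-th basis vector. Let $\pi_{y,k}\psi$ be the polynomial of degree at most $2m$ which takes the value $\psi(y+jh\ek)$ at $\tau_j$, for $|j|\le m$. Define
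\[
(D_h\psi(y))_k=\frac{(\pi_{y,k}\psi)'(0)}r,\qquad
\Delta_k\psi(y)=\frac{\psi(y+h\ek)-2\psi(y)+\psi(y-h\ek)}{h^2}.
\]
Thus $D_h$ is the centered difference gradient of order $2m$. The \emph{defect} $\cR_y(\psi)$ is the largest of the numbers
\begin{equation}\label{defect}
G(y,D_h\psi(y))-\gamma\psi(y),\qquad|D_h\psi(y)|-L,\qquad\Delta_k\psi(y)-\frac1c,\qquad[\pi_{y,k}\psi],
\end{equation}
where $1\le k\le d$. The first three correspond to~\eqref{defS}, and the last measures oscillations below the scale $r$. Let $\cK_y$ be the set of periodic grid functions $\psi$ with $\cR_y(\psi)\le\eps$. It is closed, convex by Lemma~\ref{lem-jensen}, and stable under addition of nonnegative constants. It constrains only the $2md+1$ values of $\psi$ on the \emph{stencil} $\{y+jh\ek:|j|\le m,\ 1\le k\le d\}$.

Let $\psi^0$ be the constant $-(d+3)L$. Denote by $(\cdot,\cdot)$ and $\|\cdot\|_2$ the unweighted Euclidean product and norm over the nodes. The \emph{ideal implicit method} computes the solution $\psi$ of
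\begin{equation}\label{ideal}
\text{minimize }\|\psi-\psi^0\|_2^2\quad\text{subject to }\psi\in\cK_y\text{ for all nodes }y .
\end{equation}
We shall see that this program is feasible. Following~\eqref{embed}, we set
\begin{equation}\label{output}
v_h^{t(s)}(x)=e^{\gamma s}\,W_h\psi(s,x),\qquad\tfrac12\le s\le\tfrac34 .
\end{equation}
At each time, this is a max-plus combination of quadratic elements centered on $h\Z^n$, with Hessian $e^{\gamma s}/c$.

\subsection{Effective implicit method}
It is enough to solve~\eqref{ideal} approximately, by Dykstra's algorithm~\cite{BD} with a stopping threshold. Let $\Pi_y$ be the Euclidean projection on $\cK_y$.
\begin{enumerate}
\item Set $\psi=\psi^0$, and $\mu_y=0$ for every node $y$.
\item Put $\psi_y=\Pi_y(\psi+\mu_y)$. If $\|\psi_y-\psi\|_2>h^4$ for some node $y$, choose one such node, replace $(\psi,\mu_y)$ by $(\psi_y,\ \psi+\mu_y-\psi_y)$, and repeat this step.
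\item Otherwise, define $v_h^t$ by~\eqref{output}.
\end{enumerate}
The vectors $\mu_y$ and $\psi_y-\psi$ are supported by the stencil of $y$. Each projection is thus a convex problem in $2md+1$ variables, and at most $(2md+1)^2$ projections must be recomputed after an update.

\section{Error analysis}
\subsection{The banded method}
We first describe how the coefficients move under a fixed control $u(\cdot)$. Write $S_u^\delta g(x)=\int_0^\delta\ell(x(s),u(s))\,ds+g(x(\delta))$, where $x(0)=x$.

\begin{lem}\label{lem-band}
Let $g$ be as in Lemma~\ref{lem-res}\textup{(i)}, with $d=n$. Let $y$ be a node and $p=D\hat g(y)$. Then
\begin{align}
\Big|\widehat{S_u^\delta g}(y)-\hat g(y)-\int_0^\delta H_{u(s)}(y-cp,p)\,ds\Big|&\le K\delta^2/c,\label{move}\\
\big|F(\hat g)(y)-\hat g(y)-\delta\hat H(y,p)\big|&\le K(\delta+h)^2/c.\label{consistent}
\end{align}
\end{lem}
\begin{proof}
Differentiating $w_y$ along a trajectory, we see that $\widehat{S_u^\delta g}(y)$ is the infimum, over the trajectories with control $u(\cdot)$, of
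\[
(g-w_y)(x(\delta))+\int_0^\delta H_{u(s)}\big(x(s),Dw_y(x(s))\big)\,ds .
\]
The endpoint $x(\delta)$ can be any point of $\R^n$. Since $Dw_y(x_y)=p$ and $|p|\le L$, we have $|H_u(x,Dw_y(x))-H_u(x_y,p)|\le K|x-x_y|/c$. Put $z=|x(\delta)-x_y|$. The last integral then differs from the one in~\eqref{move} by at most $K\delta(z+\delta)/c$. The choice $z=0$ gives the upper bound in~\eqref{move}. The lower bound follows from~\eqref{growth}, because $z^2/4-K\delta z\ge-K^2\delta^2$.

The function $y\mapsto\max(z_x+w_y)$ has the $\frac1c$-Lipschitz gradient $-q_{xy}$. So, for $|y'-y|\le R$, the number $-(A_h)_{xy}+(B_h)_{xy'}+\hat g(y')$ differs by at most $KR^2/c$ from
\begin{equation}\label{linearized}
\hat g(y)+(p-q_{xy})\cdot(y'-y)+\delta\hat H(y,q_{xy}).
\end{equation}
By the choice of $R$, for every $x$ there is an admissible node $y'$ such that
\[
(p-q_{xy})\cdot(y'-y)\ge C\delta|p-q_{xy}|.
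\]
For this node,~\eqref{linearized} is at least $\hat g(y)+\delta\hat H(y,p)$. Conversely, a node $x$ nearest to $y-cp$ is admissible in~\eqref{band} and satisfies $|q_{xy}-p|\le\sqrt n\,h/(2c)$. For this $x$ and all admissible $y'$,~\eqref{linearized} is at most $\hat g(y)+\delta\hat H(y,p)+KR^2/c$.
\end{proof}

\begin{thm}\label{th-band}
Assume \textup{(A1)}, \textup{(A2)}, $0<c\le c_*/\kappa$ and $A\ge L$. The banded method satisfies
\[
\|v_h^t-v^t\|_\infty\le\frac Kc\Big(\Delta t+\frac{\Delta x^2}{\Delta t}\Big),\qquad t=0,\Delta t,\dots,T .
\]
\end{thm}
\begin{proof}
Put $\beta=(\delta+h)^2/c$. We have $v^{t+\delta}\ge S_u^\delta v^t$ for every constant control. Lemma~\ref{lem-band} then gives $F(\widehat{v^t})\le\widehat{v^{t+\delta}}+K\beta$. The map $F$ is monotone and commutes with the addition of constants. By induction $\lambda^t\le\widehat{v^t}+KN\beta$, and so $v_h^t\le v^t+KN\beta$.

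For the other inequality, fix a control on $[0,t]$. Let $J^s(x)$ be the total reward obtained from $x$ by using the last $s$ time units of this control, with $J^0=\phi$. Lemma~\ref{lem-band} applies to $J^s$. Since $H_u\le H$, it gives $\widehat{J^{s+\delta}}\le F(\widehat{J^s})+K\beta$. Thus $\lambda^t\ge\widehat{J^t}-KN\beta$, and Lemma~\ref{lem-res} gives $v_h^t\ge J^t-KN\beta-Kh^2/c$. Take the supremum over the controls.
\end{proof}

\subsection{Interpolation and smoothing}
In the rest of this section, $d=n+1$, $h$ is small, $c\ge\Lambda^3h$, and $\lambda$ is the function of Proposition~\ref{prop-least}. Let $\cI g$ be the polynomial of degree at most $2m$ which interpolates $g$ at $\tau_{-m},\dots,\tau_m$.

\begin{lem}\label{lem-interp}
If $\|g\|<\infty$, then
\[
[\cI g]\le[g],\qquad|(\cI g-g)'(0)|\le2h[g],\qquad\|\cI g\|\le K\Lambda^4h^{-1}\max_j|g(\tau_j)| .
\]
\end{lem}
\begin{proof}
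Let $\Omega(\tau)=\prod_{|j|\le m}(\tau-\tau_j)$. By~\eqref{m},
\[
\|\Omega-\tau^{2m+1}\|\le\prod_{j=1}^m(1+\tau_j^2)-1\le\exp(m^3\Lambda^{-3})-1\le\tfrac12 .
\]
Write $g=g^-+\tau^{2m+1}g^+$ with $\deg g^-\le2m$. Then $\|g-\Omega g^+\|\le\|g\|-\frac12\|g^+\|$. Iterating this operation gives a series $Q$ with $\|Q\|\le2\|g\|$, such that $g-\Omega Q$ is a polynomial of degree at most $2m$ and norm at most $\|g\|$. This polynomial is $\cI g$. Moreover, $|(\Omega Q)'(0)|=\varrho|Q(0)|\le2h\|g\|$. Applying these facts to $g$ minus its affine part proves the first two inequalities.

For the third, use Lagrange's formula, with $\|\Omega/(\tau-\tau_j)\|\le3$ and
\[
|\Omega'(\tau_j)|=(m+j)!\,(m-j)!\,\Lambda^{-3m}\ge\varrho\ge\Lambda^{-3}h.\qedhere
\]
\end{proof}

In particular, a grid function $\nu$ with $\|\nu\|_\infty\le h^4$ satisfies
\begin{equation}\label{perturb}
|\nu(y)|+|D_h\nu(y)|+|\Delta_k\nu(y)|+[\pi_{y,k}\nu]\le K\Lambda^{5/2}h^2\le K\eps/\Lambda^2 .
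\end{equation}
Let $\rho$ be the centered Gaussian density on $\R^d$ with covariance $r^2I$.

\begin{lem}\label{lem-smooth}
Let $g$ be periodic and $C^1$, with $|\partial_k^2g|\le\beta/r^2$ for all $k$, and put $\chi=\rho*g$. At every $y\in\R^d$,
\[
|\chi(y)-g(y)|+|D_h\chi(y)-D\chi(y)|+[\pi_{y,k}\chi]\le K\beta .
\]
\end{lem}
\begin{proof}
Convolving in one variable at a time gives $|\chi-g|\le d\beta/2$. The function $\varphi(\tau)=\chi(y+r\tau\ek)$ is entire. For real $z$ and $\sigma$ we have $|\rho(z+ir\sigma\ek)|=e^{\sigma^2/2}\rho(z)$, so $|\varphi''|\le e^2\beta$ on $\{|\tau|\le2\}$. Cauchy's estimates give $[\varphi]\le K\beta$. Since $\pi_{y,k}\chi=\cI\varphi$ and $h\le r$, Lemma~\ref{lem-interp} concludes the proof.
\end{proof}

Put $\psi^*=\rho*\lambda$. By Proposition~\ref{prop-least} and Lemma~\ref{lem-jensen}, this function satisfies~\eqref{defS}, with an error at most $Kr^2/c$ in the first inequality. Lemma~\ref{lem-smooth}, with $\beta=Kr^2/c=K\eps/\Lambda^2$, now gives
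\begin{equation}\label{star}
\cR_y(\psi^*)\le K\eps/\Lambda^2,\qquad|\psi^*-\lambda|\le K\eps/\Lambda^2,\qquad\Delta_k\psi^*\ge-K/c .
\end{equation}
Hence $\psi^*$ belongs to every $\cK_y$, and~\eqref{ideal} has a unique solution.

\subsection{The implicit method}
The next lemma isolates what the ideal and effective methods have in common.

\begin{lem}\label{lem-opt}
The effective method stops after at most $Kh^{-n-9}$ updates. Let $\psi$ be computed by either method. There are $\psi_y\in\cK_y$ and a grid function $\bar\mu$ such that
\[
\|\psi_y-\psi\|_\infty\le h^4,\qquad\|\bar\mu-(\psi-\psi^0)\|_\infty\le K\Lambda h^4,
\]
with the following property. If $\Gamma$ is a grid function, and if for every node $y$ there is $\sigma_y>0$ with $\psi_y-\sigma_y\Gamma\in\cK_y$, then $(\bar\mu,\Gamma)\le0$.
\end{lem}
\begin{proof}
For the ideal method, take $\psi_y=\psi$ and $\bar\mu=\psi-\psi^0$. The direction $-\Gamma$ is feasible by convexity, so the property is the optimality condition of~\eqref{ideal}.

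For the effective method we use the dual objective, as in~\cite{GM}:
\[
\Phi=\tfrac12\|\psi-\psi^*\|_2^2+\sum_y\sup_{\varphi\in\cK_y}(\mu_y,\varphi-\psi^*).
\]
It is nonnegative, and its initial value is at most $Kh^{-d}$. The vector $\mu_y'=\psi+\mu_y-\psi_y$ is an outer normal to $\cK_y$ at $\psi_y$. After an update at $y$, the corresponding supremum thus equals $(\mu'_y,\psi_y-\psi^*)$. Before the update, it was at least $(\mu_y,\psi_y-\psi^*)$. So $\Phi$ decreases by at least
\[
\tfrac12\|\psi-\psi^*\|_2^2-\tfrac12\|\psi_y-\psi^*\|_2^2-(\psi-\psi_y,\psi_y-\psi^*)=\tfrac12\|\psi-\psi_y\|_2^2>\tfrac12h^8 .
\]
This bounds the number of updates. At termination, put $\bar\mu=-\sum_y\mu_y'$. The identity $\psi+\sum_y\mu_y=\psi^0$ is preserved by the updates, so $\bar\mu=\psi-\psi^0+\sum_y(\psi_y-\psi)$. At most $2md+1$ terms of the last sum are nonzero at a given node. Finally, $\psi_y-\sigma_y\Gamma\in\cK_y$ implies $(\mu'_y,\Gamma)\ge0$.
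\end{proof}

From now on, $\psi$ is computed by either method. By~\eqref{perturb},
\begin{equation}\label{almost}
\cR_y(\psi)\le\tfrac32\eps\qquad\text{for all nodes }y .
\end{equation}
This inequality alone gives one side of the error estimate.

\begin{lem}\label{lem-lower}
At every node, $\psi\ge\lambda-K\eps$.
\end{lem}
\begin{proof}
Let $B$ be the tensor product of the centered quadratic B-splines of step $h$, and put $g=\sum_{y'\in h\Z^d}\psi(y')B(\cdot-y')$. The weights $B(y-y')$ are nonnegative, have sum $1$, and have barycenter $y$. The derivative $\partial_k^2g$ is almost everywhere a convex combination of values of $\Delta_k\psi$. At the nodes, $g=\prod_k(1+\frac{h^2}8\Delta_k)\psi$.

Evaluating $\pi_{y,k}\psi$ at $\tau_0$ and $\tau_{\pm1}$ gives $|\Delta_k\psi(y)|\le2[\pi_{y,k}\psi]/r^2\le3\eps/r^2$. So Lemma~\ref{lem-smooth} applies with $\beta=3\eps$. The function $\chi=\rho*g$ then satisfies $|\chi-\psi|\le K\eps$ at the nodes, and
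\[
|D_h\chi-D\chi|\le K\eps,\qquad\partial_k^2\chi\le1/c+2\eps\qquad\text{on }\R^d .
\]
For $y\in\R^d$, let $Y$ be a random point of $h\Z^d$, equal to $y'$ with probability $(\rho*B)(y-y')$. Then $\EE Y=y$, $\EE|Y-y|^2\le Kr^2$ and $\chi(y)=\EE\,\psi(Y)$. Since $D_h$ is a combination of lattice translations, we also have $D_h\chi(y)=\EE\,D_h\psi(Y)$. By~\eqref{almost} and Lemma~\ref{lem-jensen}, $\chi$ satisfies each inequality of~\eqref{defS} up to an error $\sigma=K\eps\le\frac12$.

Recall that $L\ge1$, $1/c\ge1$, and that $G$ is bounded and Lipschitz for $|q|\le L+1$. It follows that $(1-\sigma)\chi+K\sigma\in\cS$. This function therefore lies above $\lambda$. As $|\lambda|\le K$, we get $\chi\ge\lambda-K\eps$.
\end{proof}

The other side cannot be obtained from a discrete maximum principle, because $D_h$ is not monotone. We use instead the margin between~\eqref{star} and the tolerance $\eps$.

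\begin{lem}\label{lem-upper}
At every node, $\psi\le\psi^*+128(d+1)\Lambda\eps$.
\end{lem}
\begin{proof}
Put $e=\psi-\psi^*$, $E=\max e$ and $\theta=E/((d+1)\Lambda)$. Suppose that $\theta>128\eps$. By Lemma~\ref{lem-lower}, \eqref{star} and~\eqref{almost}, for small $h$,
\[
|e|\le E,\qquad\Delta_ke\le K/c,\qquad[\pi_{y,k}e]\le2\eps .
\]
We shall apply Lemma~\ref{lem-opt} to $\Gamma=\theta(\exp(e/\theta)-1)$. Fix a node $y$.

We first bound the slope of $e$, by the usual argument for Glaeser's inequality. Fix $k$, and put $p=(e(y+h\ek)-e(y-h\ek))/(2h)$. The bound on $\Delta_ke$ gives
\[
-2E\le e(y+jh\ek)-e(y)\le jhp+Kj^2h^2/c\qquad(j\in\Z).
\]
Since $\sqrt{cE}\ge r\ge h$, we may choose $j$ with $jp\le0$ and $\sqrt{cE}\le|j|h\le2\sqrt{cE}$. This yields $|p|\le K\sqrt{E/c}$. The polynomial $\pi=\pi_{y,k}e-e(y)$ vanishes at $0$. As $rp=(\pi(\tau_1)-\pi(-\tau_1))/(2\tau_1)$, it satisfies $|\pi'(0)-rp|\le[\pi]$. Therefore $\|\pi\|\le Kr\sqrt{E/c}+4\eps$, and
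\[
\frac{\|\pi\|^2}\theta\le\frac{K\Lambda r^2}c+\frac{32\eps^2}\theta\le\frac{K\eps}\Lambda+\frac\eps4\le\frac\eps2 .
\]
In particular $\|\pi\|\le\theta$. By submultiplicativity, the series $Z=\theta(\exp(\pi/\theta)-1)-\pi$ satisfies $\|Z\|\le\|\pi\|^2/\theta\le\eps/2$. It also satisfies $Z'(0)=0$.

Now consider the nonnegative grid function
\[
\zeta=\theta\Big(\exp\Big(\frac{e-e(y)}\theta\Big)-1\Big)-(e-e(y)).
\]
Its value at $y+jh\ek$ is $Z(\tau_j)$ for $|j|\le m$, so $\pi_{y,k}\zeta=\cI Z$. By Lemma~\ref{lem-interp}, for every $k$,
\[
\zeta(y)=0,\qquad|(D_h\zeta(y))_k|\le\eps\Lambda^{-3/2},\qquad\Delta_k\zeta(y)\ge0,\qquad[\pi_{y,k}\zeta]\le\eps/2 .
\]
Inserting these bounds, \eqref{perturb} and~\eqref{star} in each of the four terms of~\eqref{defect} gives
\[
\cR_y\big(\psi^*-\zeta+(\psi_y-\psi)\big)\le\eps/2+K\eps\Lambda^{-3/2}\le\eps .
\]
Put $\sigma_y=\exp(-e(y)/\theta)$ and $\alpha=e(y)-\theta(1-\sigma_y)$. Then $\alpha\ge0$ and $\sigma_y\Gamma=e+\zeta-\alpha$. Hence
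\[
\psi_y-\sigma_y\Gamma=\psi^*-\zeta+(\psi_y-\psi)+\alpha\in\cK_y .
\]

This holds for all $y$, so $(\bar\mu,\Gamma)\le0$. Since $\lambda-\psi^0\ge2$, Lemma~\ref{lem-lower} gives $\bar\mu\ge1$. At the nodes where $e\le0$, we have $\bar\mu\le K$ and $\Gamma\ge-\theta$. Keeping only these nodes and one node where $e=E$, we obtain
\[
h^{-d-1}-1=\exp(E/\theta)-1\le Kh^{-d},
\]
which is false for small $h$.
\end{proof}

\begin{thm}\label{th-main}
There are positive constants $c_*,h_0,K$, depending only on $n,T,M$, with the following property. Assume \textup{(A1)} and \textup{(A2)}. Let $h\le h_0$ be the inverse of an integer, and let $h\log^3(1/h)\le c\le c_*/\kappa$. Then the ideal and effective implicit methods are well defined, and both satisfy
\[
\sup_{0\le t\le T}\|v_h^t-v^t\|_\infty\le\frac Kc\,h^2\log^6(1/h).
\]
The effective method uses at most $Kh^{-n-9}\log^2(1/h)$ exact projections on convex sets, each in at most $K\log(1/h)$ variables.
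\end{thm}
\begin{proof}
Lemmas~\ref{lem-lower} and~\ref{lem-upper}, with~\eqref{star}, give $|\psi-\lambda|\le K\Lambda\eps$ at the nodes. By Proposition~\ref{prop-least} and Lemma~\ref{lem-res}(ii),
\[
\|W_h\psi-V\|_\infty\le K\Lambda\eps+Kh^2/c\le K\Lambda^6h^2/c .
\]
The estimate follows from~\eqref{embed} and~\eqref{output}. There are $h^{-d}$ initial projections, and at most $K\Lambda^2$ for each of the updates counted in Lemma~\ref{lem-opt}.
\end{proof}

For a given problem one takes $c=c_*/\kappa$, independently of $h$. Since the constants do not depend on $\kappa$, we can also dispense with (A2).

\begin{cor}\label{cor-lip}
Assume only \textup{(A1)}. Put $c=h\log^3(1/h)$, and apply either implicit method to the data mollified in $x$ at the scale $K_1c$, where $K_1$ is a suitable constant depending only on $n,T,M$. For small $h$,
\[
\sup_{0\le t\le T}\|v_h^t-v^t\|_\infty\le Kh\log^3(1/h),
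\]
where $v^t$ is the value function of the original problem.
\end{cor}
\begin{proof}
Mollify with a fixed smooth probability density, scaled to have support in a ball of radius $\eta$. This preserves (A1), and the second derivatives of the new data are bounded by $K/\eta$. The data change by at most $M\eta$, so the value function changes by at most $K\eta$, by Gronwall's lemma. For $\eta=K_1c$ with $K_1$ large enough, (A2) holds with $\kappa=c_*/c$, which is at least $1$ for small $h$. Theorem~\ref{th-main} then bounds the error by $K(c+\Lambda^6h^2/c)$.
\end{proof}

\section{Examples}
Two examples show that only the logarithms can be improved in the error bounds of Theorem~\ref{th-main} and Corollary~\ref{cor-lip}. They apply to every combination $g=W_h\psi$ of quadratic elements centered on $h\Z^n$, with any Hessian $1/c$, however the periodic coefficients $\psi$ are computed.

\begin{exmp}[Constant value function]\label{ex-zero}
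Take $f=0$, $\ell=0$ and $\phi=0$, so that $v^t=0$. The maximum of $g$ is $\max\psi$. At the center of a cell, $g\le\max\psi-nh^2/(8c)$. Hence $\|g-v^t\|_\infty\ge nh^2/(16c)$.
\end{exmp}

\begin{exmp}[Concave kink]\label{ex-lip}
Take $f=0$, $\ell=0$ and $\phi(x)=-\operatorname{dist}(x_1,\Z)$, so that (A1) holds and $v^t=\phi$. Put $z=\min(c,\frac12)$. Since $g$ is $\frac1c$-semiconvex,
\[
-z\le-z^2/c\le g(z\mathbf e_1)+g(-z\mathbf e_1)-2g(0)\le-2z+4\|g-v^t\|_\infty .
\]
Thus $\|g-v^t\|_\infty\ge z/4$. For every choice of $c$, the error is therefore at least $h/8$ in this example or in Example~\ref{ex-zero}.
\end{exmp}

\begin{thebibliography}{99}
\bibitem{AGL04} M. Akian, S. Gaubert, A. Lakhoua, \emph{A max-plus finite element method for solving finite horizon deterministic optimal control problems}, MTNS 2004, arXiv:math/0404184.
\bibitem{AGL05} M. Akian, S. Gaubert, A. Lakhoua, \emph{The max-plus finite element method for optimal control problems: further approximation results}, CDC-ECC 2005, arXiv:math/0509250.
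\bibitem{AGL08} M. Akian, S. Gaubert, A. Lakhoua, \emph{The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis}, SIAM J. Control Optim. 47 (2008), 817--848.
\bibitem{AGLiu} M. Akian, S. Gaubert, S. Liu, \emph{An adaptive multi-level max-plus method for deterministic optimal control problems}, arXiv:2304.10342.
\bibitem{AM} A. Alla, F. Mayer, \emph{Linear error bounds for HJB equations in finite horizon control problems}, arXiv:2602.15215.
\bibitem{BC} A. Basti, F. Camilli, \emph{$L^p$ estimates for numerical approximation of convex Hamilton-Jacobi equations}, arXiv:2512.24051.
\bibitem{BD} J. P. Boyle, R. L. Dykstra, \emph{A method for finding projections onto the intersection of convex sets in Hilbert spaces}, Lecture Notes in Statistics 37, Springer, 1986, 28--47.
\bibitem{CS} P. Cannarsa, C. Sinestrari, \emph{Semiconcave functions, Hamilton-Jacobi equations, and optimal control}, Birkh\"auser, 2004.
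\bibitem{CL} M. G. Crandall, P.-L. Lions, \emph{Two approximations of solutions of Hamilton-Jacobi equations}, Math. Comp. 43 (1984), 1--19.
\bibitem{ES} L. C. Evans, P. E. Souganidis, \emph{Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations}, Indiana Univ. Math. J. 33 (1984), 773--797.
\bibitem{FM} W. H. Fleming, W. M. McEneaney, \emph{A max-plus-based algorithm for a Hamilton-Jacobi-Bellman equation of nonlinear filtering}, SIAM J. Control Optim. 38 (2000), 683--710.
\bibitem{GM} N. Gaffke, R. Mathar, \emph{A cyclic projection algorithm via duality}, Metrika 36 (1989), 29--54.
\bibitem{GMQ} S. Gaubert, W. McEneaney, Z. Qu, \emph{Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms}, CDC-ECC 2011, arXiv:1109.5241.
\bibitem{KHJ} M. Korda, D. Henrion, C. N. Jones, \emph{Convergence rates of moment-sum-of-squares hierarchies for optimal control problems}, arXiv:1609.02762.
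\bibitem{Krylov} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields 117 (2000), 1--16.
\bibitem{Lak} A. Lakhoua, \emph{M\'ethode des \'el\'ements finis max-plus pour la r\'esolution num\'erique de probl\`emes de commande optimale d\'eterministe}, PhD thesis, Universit\'e Paris 6, 2007.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math. 55 (1986), 257--266.
\bibitem{Vinter} R. Vinter, \emph{Convex duality and nonlinear optimal control}, SIAM J. Control Optim. 31 (1993), 518--538.
\end{thebibliography}
\end{document}
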